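# Oscillation and Chaos in the Split EM Algorithm for Dynamic SPECT

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Bauschke, Noll, Celler, and Borwein proposed to speed up their Poisson EM algorithm for dynamic SPECT by replacing the M step with the average of two explicit projections. We show that this can destroy convergence, and we determine which averages preserve it. Among smooth homogeneous means with positive partial derivatives, the weighted geometric means are the only ones that give convergence for all nonnegative system matrices, positive data, and positive starting points.

For every other such mean, including the proposed arithmetic one, we construct system matrices with $4n$ voxels and two camera stops for which, from every positive start, the iteration eventually follows an approximate Euler scheme for a vector field prescribed at will on a ball of $\mathbb R^n$. With eight voxels it can oscillate from almost every start. With twelve it can have a positive Lyapunov exponent from almost every start near the uniform image. Both occur on an open cone of data. For the arithmetic mean these data may be arbitrarily close to exact data, for which we prove convergence. The matrices are built for the purpose and do not come from a regular voxel grid.

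## I. INTRODUCTION

Dynamic single photon emission computed tomography (SPECT) seeks the activity of a tracer as a function of place and time. A slowly rotating camera sees each instant from one direction only, so some prior knowledge of the dynamics is needed. Bauschke, Noll, Celler, and Borwein [3] require the activity in each voxel to decrease. They identify the resulting EM algorithm as an alternating Kullback–Leibler projection method, which converges to a maximum-likelihood solution [3, Th. 1].

Their M step solves an optimization problem for every voxel. To avoid this cost they propose, in [3, Sec. IX], to divide the order constraints into an odd and an even group, to project onto each group by an explicit formula, and to average the two results. We call this the *split EM algorithm*. No convergence theorem is given for it. One might expect such a theorem, since the Gaussian version is an alternating projection method in a product space.

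Our aim is to find out how far convergence extends in the Poisson case. We allow the two projections to be combined by any smooth homogeneous mean with positive partial derivatives, and obtain a dichotomy. A weighted geometric mean always gives convergence (Theorem 1). With any other mean, a suitable nonnegative system matrix makes the algorithm imitate an arbitrary flow on a ball, along with its linearization (Theorem 2). This yields oscillation from almost every starting point with eight voxels (Theorem 3) and chaos with twelve (Theorem 4). For the arithmetic mean, exact data give convergence, but arbitrarily small relative errors in the data can destroy it.

The closest earlier work concerns the smoothed EM algorithm (EMS) of Silverman *et al.* [15], which applies a fixed linear filter after each EM step. The arithmetic split algorithm is of this form as long as the set of violated constraints does not change. EMS has fixed points under mild conditions [11] and converges under sufficiently heavy smoothing (see [5], [6] for accounts of the theory). These results do not decide our question. Eggermont and LaRiccia [8] found that smoothing logarithms restores a likelihood structure to EMS. Theorem 1 uses the same idea, together with the argument of Csiszár and Tusnády [7]. Our main contribution is the converse. It differs from Boyles' nonconvergent generalized EM sequence [4] in that the update rule is given in advance, and we may choose only the matrix and the data.

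Realizing arbitrary dynamics inside a restricted class of systems is an idea we take from Smale's work on competing species [16] (cf. [1] for replicator dynamics). We also use slow and fast variables (cf. [9]) and invariant cones (cf. [10]), and prove the estimates we need directly.

## II. THE SPLIT ALGORITHM

We follow the notation of [3]. There are voxels $i=1,\dots,N$, stops $k=1,\dots,S$, and finitely many bins $j$ at each stop. A *geometry* is an array $c_{ijk}\ge0$ such that every bin sees some voxel and $\tau_{ik}:=\sum_jc_{ijk}>0$. Put
$$(Cx)_{jk}=\sum_ic_{ijk}x_{ik},\qquad(\Gamma x)_{ijk}=c_{ijk}x_{ik}.$$
Data $y$ and starting points $x^0$ always have strictly positive entries. The Kullback–Leibler distance is
$$d(a,b)=\sum\big(a\log(a/b)-a+b\big).$$
The maximum-likelihood problem is to minimize $d(y,Cx)$ over
$$\Omega=\{x:x_{i1}\ge\dots\ge x_{iS}\ge0\text{ for all }i\}.$$

The E step is given by
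$$z(x)_{ijk}=y_{jk}\frac{c_{ijk}x_{ik}}{(Cx)_{jk}},\qquad E(x)_{ik}=\frac1{\tau_{ik}}\sum_jz(x)_{ijk}.\tag{1}$$
Write $\Omega=\Omega_1\cap\Omega_2$, where $\Omega_1$ consists of the $x\ge0$ with $x_{ik}\ge x_{i,k+1}$ for odd $k<S$, and $\Omega_2$ is defined in the same way with even $k$. For $l=1,2$, the operator $\Pi_l$ *pools* every pair $s_{ik}<s_{i,k+1}$ that violates a constraint of $\Omega_l$. That is, it replaces both entries by
$$\frac{\tau_{ik}s_{ik}+\tau_{i,k+1}s_{i,k+1}}{\tau_{ik}+\tau_{i,k+1}},$$
and leaves all other entries alone. By [3, Lemma 5], $\Pi_lE(x)$ minimizes $d(z(x),\Gamma x')$ over $x'\in\Omega_l$.

By a *mean* we understand a $C^\infty$ function $m:(0,\infty)^2\to(0,\infty)$ which is homogeneous of degree one, has positive partial derivatives, and satisfies $m(1,1)=1$. Applying it entrywise, we put $P(s)=m(\Pi_1s,\Pi_2s)$. The split algorithm repeats the following steps for $\alpha=0,1,\dots$

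1) *E step:* $s^\alpha=E(x^\alpha)$.
2) *Split M step:* $x^{\alpha+1}=P(s^\alpha)$.

The scheme of [3] is the case $m(a,b)=(a+b)/2$. We shall work with
$$\varphi(r)=m(1,r),\qquad\theta(r)=1-\frac{r\varphi'(r)}{\varphi(r)}.$$
Euler's identity gives $0<\theta(r)<1$. The function $\theta$ is constant exactly when $m(a,b)=a^\theta b^{1-\theta}$, in which case we call $m$ *geometric*.

## III. TWO CONVERGENT CASES

Suppose first that $m(a,b)=a^{\theta_1}b^{\theta_2}$ with $\theta_1+\theta_2=1$. For $X=(X_1,X_2)\in\Omega_1\times\Omega_2$ define
$$\Psi(X)=d(y,Cm(X))+\sum_{i,k}\tau_{ik}\big(\theta_1X_1+\theta_2X_2-m(X)\big)_{ik}.$$
The second term penalizes disagreement between $X_1$ and $X_2$.

***Theorem 1:*** If $m$ is geometric, then for every geometry, all data, and every starting point, $x^\alpha$ converges to $m(X^*)$ for some minimizer $X^*$ of $\Psi$.

*Proof:* Put $z^\alpha=z(x^\alpha)$ and $X^{\alpha+1}=(\Pi_1s^\alpha,\Pi_2s^\alpha)$. Fix $X$ with $\Psi(X)<\infty$ and let $z=z(m(X))$. Sums below omit the triples with $c_{ijk}=0$. Expanding the logarithms and using $\sum_iz_{ijk}=y_{jk}$ gives
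$$\sum_l\theta_l\,d(z,\Gamma X_l)=\Psi(X),\qquad\sum_l\theta_l\,d(z,\Gamma X_l^{\alpha+1})=\Psi(X^{\alpha+1})+d(z,z^{\alpha+1}).$$
Let $v=\Gamma X_l$ and $v'=\Gamma X_l^{\alpha+1}$. Optimality of $v'$ implies $\sum(1-z^\alpha/v')(v-v')\ge0$, and hence
$$d(z,z^\alpha)+d(z,v)-d(z,v')\ge d(z,z^\alpha v/v')\ge0.$$
Multiplying by $\theta_l$ and summing over $l$, we obtain
$$d(z,z^{\alpha+1})+\Psi(X^{\alpha+1})-\Psi(X)\le d(z,z^\alpha).\tag{2}$$

The function $\Psi$ is lower semicontinuous with bounded sublevel sets, so it has a minimizer. Summing (2) for that minimizer shows that $\Psi(X^\alpha)\to\min\Psi$. Thus $X^\alpha$ has a cluster point $X^*$, which is a minimizer. Now take $X=X^*$. By (2), $d(z,z^\alpha)$ is nonincreasing. It tends to zero along a subsequence, since $Cm(X^*)>0$ makes (1) continuous at $m(X^*)$. Therefore $z^\alpha$ converges, and so do $s^\alpha$, $X^\alpha$, and $x^\alpha$. $\square$

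The limit need not belong to $\Omega$. It does if $y\in C(\Omega)$, since then $\min\Psi=0$. For such exact data the arithmetic mean also works, by an adaptation of the usual argument for static EM (cf. [17]).

***Proposition 1:*** Let $m$ be a weighted arithmetic mean and let $y\in C(\Omega)$. Then $x^\alpha$ converges to some $\hat x\in\Omega$ with $C\hat x=y$.

*Proof:* Let $x^*\in\Omega$ solve $Cx^*=y$, and write $d_\tau(a,b)=d(\Gamma a,\Gamma b)$. Jensen's inequality applied to (1) gives
$$d_\tau(x^*,E(x))\le d_\tau(x^*,x)-d(y,Cx).$$
Suppress the index $i$. Pooling $s_k<s_{k+1}$ to the value $\hat s$ lowers $d_\tau(x^*,s)$ by
$$\tau_kx_k^*\log\frac{\hat s}{s_k}+\tau_{k+1}x_{k+1}^*\log\frac{\hat s}{s_{k+1}}\ \ge\ x_{k+1}^*\Big(\tau_k\log\frac{\hat s}{s_k}+\tau_{k+1}\log\frac{\hat s}{s_{k+1}}\Big)\ \ge\ 0.$$
By convexity, $d_\tau(x^*,x^{\alpha+1})\le d_\tau(x^*,x^\alpha)-d(y,Cx^\alpha)$. So the iterates are bounded and $Cx^\alpha\to y$.

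At each cluster point $x$, the map $E$ is continuous and $E(x)=x$. Hence $P(x)$ is again a cluster point. Now $P$ strictly lowers $\sum\tau_{ik}x_{ik}^2$ unless $x\in\Omega$. A cluster point $\hat x$ minimizing this sum therefore lies in $\Omega$. Taking $x^*=\hat x$, we conclude that $d_\tau(\hat x,x^\alpha)$ decreases to zero. $\square$

*Remark:* With the sets $A_1,A_2,B$ of [3], the Gaussian split algorithm is von Neumann's method for $A_1\times A_2$ and $\{(z,z):z\in B\}$. These are polyhedra, so their distance is attained and the method converges for all data (cf. [2]).

## IV. POOLING TWO STOPS

From now on $S=2$, and every voxel has $\tau_{i1}+\tau_{i2}=1$. Then $\Pi_2$ is the identity. We first describe the action of $P$ on one voxel, whose index we omit.

***Lemma 1:*** With $\rho=\log(s_1/s_2)$ we have $\log P(s)_k=\log s_k+g_k(\rho)$. The functions $g_1,g_2$ are continuous, vanish for $\rho\ge0$, and are smooth for $\rho<0$. There
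$$g_1'=-\theta(r_1)\tau_2r_2,\qquad g_2'=\theta(r_2)\tau_1r_1,\qquad r_k:=\frac{s_k}{\tau_1s_1+\tau_2s_2}.\tag{3}$$
The new log ratio $g_0(\rho):=\rho+g_1(\rho)-g_2(\rho)$ satisfies $0<g_0'<1$ for $\rho<0$.

*Proof:* For $\rho<0$ homogeneity gives $g_k=\log(\varphi(r_k)/r_k)$, whose derivative with respect to $\log r_k$ is $-\theta(r_k)$. The derivatives of $\log r_1$ and $\log r_2$ with respect to $\rho$ are $\tau_2r_2$ and $-\tau_1r_1$. This proves (3). The last claim follows from $\tau_1r_1+\tau_2r_2=1$ and $0<\theta<1$. $\square$

It is convenient to follow $s^\alpha$, which evolves under $G:=E\circ P$ and lies in
$$\Sigma=\Big\{s>0:\ \sum_i\tau_{ik}s_{ik}=\sum_jy_{jk},\ k=1,2\Big\}.$$
The next lemma will give us statements about almost every starting point.

***Lemma 2:*** Suppose $N\ge2$ and that at each stop some bin sees all voxels. Then each map $x^0\mapsto s^\alpha$ pulls null subsets of $\Sigma$ back to null sets. For almost every $x^0$, each of these maps is a smooth submersion into $\Sigma$ near $x^0$.

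*Proof:* Use logarithmic coordinates. At stop $k$ the Jacobian of $E$ is $I-Q$, where
$$Q_{ii'}=\sum_j\frac{z_{ijk}}{\tau_{ik}s_{ik}}\,\frac{z_{i'jk}}{y_{jk}}$$
is a stochastic matrix with positive entries. So the kernel of $DE$ consists of the arrays whose $(i,k)$ entry is a number $b_k$ independent of $i$. In particular $E$ has rank $2N-2$ and is a submersion into $\Sigma$.

Outside the null subset of $\Sigma$ where $s_{i1}=s_{i2}$ for some $i$, the map $G$ is smooth. At such a point, let $h$ be tangent to $\Sigma$ with $DG\,h=0$. Then there are $b_1,b_2$ such that
$$h_{ik}+g_k'\,(h_{i1}-h_{i2})=b_k$$
for all $i,k$, the derivatives being those of voxel $i$. Changing signs, we may assume $b_1\ge b_2$. Since $g_0'>0$, this gives $h_{i1}\ge h_{i2}$. Since $g_1'\le0\le g_2'$, we get $h_{i1}\ge b_1\ge b_2\ge h_{i2}$.

Tangency means $\sum_i\tau_{ik}s_{ik}h_{ik}=0$ for $k=1,2$. It forces $b_1=b_2=0$ and then $h=0$. Thus $G$ is a local diffeomorphism of $\Sigma$ outside a closed null set. Submersions pull null sets back to null sets, and both assertions follow by induction on $\alpha$. $\square$

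A *type* is a pair of numbers $0<r_1<1<r_2$. It determines positive $\tau_1,\tau_2$ through $\tau_1+\tau_2=\tau_1r_1+\tau_2r_2=1$. We attach to it the constants
$$\rho^*=\log\frac{r_1}{r_2}<0,\qquad\varphi_k=\varphi(r_k),\qquad\mu_k=\frac{r_k}{\varphi_k},$$
$$\pi_k=\frac{\tau_kr_k/\theta(r_k)}{\tau_1r_1/\theta(r_1)+\tau_2r_2/\theta(r_2)},\qquad D_k=\frac{\pi_k}{2\tau_kr_k}.$$
By (3),
$$\pi_1g_1'(\rho^*)+\pi_2g_2'(\rho^*)=0,\qquad\frac{D_2}{D_1}=\frac{\theta(r_1)}{\theta(r_2)}.\tag{4}$$
We shall see that $D_k$ is the weight which voxels of this type give to the data of stop $k$. Under a geometric mean all types weigh the two stops equally. Under any other mean, two types can disagree.

***Lemma 3:*** If $\theta$ is not constant on an open interval containing $1$, then there are two types with entries in that interval and with different ratios $D_2/D_1$.

*Proof:* Otherwise $\theta(r_1)/\theta(r_2)$ is independent of $r_1<1<r_2$ in the interval. Then $\theta$ is constant on either side of $1$, and by continuity on the whole interval. $\square$

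## V. A FAMILY OF GEOMETRIES

Take $N=4n$ voxels, arranged in pairs $a+,a-$ for $a=1,\dots,2n$. Assign a type to each pair, and denote its constants by $r_{ak},\tau_{ak}$, and so on. Let $\varepsilon>0$ be small. There are two kinds of bins.

At stop $k$ there is a nonempty finite set $\mathcal J_k$ of *weak bins*, which see all voxels. A weak bin $j$ has parameters $\omega_j>0$, $\nu_j>-1$, and $e_j\in\mathbb R^{2n}$ with $|e_{ja}|<1/(2n)$. Its coefficients and nominal count are
$$c_{a\pm,j,k}=\frac{\varepsilon\omega_j}{2\varphi_{ak}}\Big(\frac1{2n}\pm e_{ja}\Big),\qquad y^0_{jk}=\varepsilon\omega_j(1+\nu_j).\tag{5}$$

At each stop, every pair $a$ also has a *main bin*, which sees only $a+$ and $a-$. Its coefficients are $\tau_{ak}-\sum_{j\in\mathcal J_k}c_{a\pm,j,k}$ and its nominal count is $2\tau_{ak}r_{ak}$. Both voxels of the pair thus have total sensitivity $\tau_{ak}$.

We admit all data of the form
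$$y_{jk}=y_{jk}^0(1+\varepsilon^2\chi_{jk}),\qquad|\chi_{jk}|<1.\tag{6}$$
All estimates below are uniform in $\chi$.

Introduce global coordinates on the positive orthant by
$$s_{a\pm,k}=r_{ak}e^{t_{ak}}(1\pm\tanh\ell_{ak}).$$
So $\ell_{ak}=\frac12\log(s_{a+,k}/s_{a-,k})$ is the *contrast* of pair $a$ at stop $k$. Replace $\ell_{a1},\ell_{a2}$ by
$$p_a=\pi_{a1}\ell_{a1}+\pi_{a2}\ell_{a2},\qquad\delta_a=\ell_{a1}-\ell_{a2}.$$
The variables $p\in\mathbb R^{2n}$ will be slow, and $\zeta=(\delta,t)$ will be fast. We measure $\zeta$ in the maximum norm and other vectors in the Euclidean norm. With $\xi_a=\tanh p_a$, define
$$F_a(p)=\sum_{k=1}^2D_{ak}\sum_{j\in\mathcal J_k}\omega_je_{ja}\Big(\frac{1+\nu_j}{1+e_j\cdot\xi}-\mu_{ak}\Big).\tag{7}$$
Finally, let $\mathcal O$ be the open set of $x>0$ all of whose contrasts lie in $(-\varepsilon,\varepsilon)$. It contains the constant arrays.

***Proposition 2:*** Fix the types and the parameters of the weak bins. There are a constant $K$ and a diagonal matrix $L$ with entries in $[0,1)$ such that the following holds for small $\varepsilon$.

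1) The map $E$ changes each contrast by $O(\varepsilon)$, uniformly in $x>0$.
2) The map $G$ sends the set $\{|\zeta|\le K\varepsilon\}$ into itself, and every sequence $s^\alpha$ enters this set. If $x^0\in\mathcal O$, then $s^0$ lies in it and has $p=O(\varepsilon)$.
3) On this set $G=(G_p,G_\zeta)$ is smooth and, uniformly in $p$,
$$G_p=p+\varepsilon F(p)+O(\varepsilon^2),\qquad DG=\begin{pmatrix}I+\varepsilon DF(p)+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&L+O(\varepsilon)\end{pmatrix}.\tag{8}$$

*Proof:* Fix a pair and a stop and omit their indices. Let $c_\pm=\tau+O(\varepsilon)$ be the coefficients of the main bin, and let $T=x_++x_-$. By (1),
$$E(x)_\pm=\frac{2rx_\pm}{T}R_\pm,\qquad R_\pm=\frac{(1+\varepsilon^2\chi)\,c_\pm T}{c_+x_++c_-x_-}+\frac T{2\tau r}\sum_{j\in\mathcal J}\frac{c_{\pm,j}\,y_j}{(Cx)_j}.\tag{9}$$
The first term of $R_\pm$ is $1+O(\varepsilon)$. The second is $O(\varepsilon)$, because $(Cx)_j$ is at least a constant times $\varepsilon T$. Thus $R_\pm=\exp(\varepsilon f_\pm)$ with $|f_\pm|\le K'$ for all $x>0$ and some $K'\ge1$. It follows that $E$ changes contrasts by at most $K'\varepsilon$, and that its output has $|t|\le K'\varepsilon$. This proves 1).

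Next take $s$ with $t=O(\varepsilon)$, and let $\rho_\pm=\log(s_{\pm,1}/s_{\pm,2})$ for the two voxels of a pair. Then $\rho_+-\rho_-=2\delta$. A ratio of sums lies between the individual ratios, so $\rho^*+t_1-t_2$ lies between $\rho_-$ and $\rho_+$. By Lemma 1, $P$ replaces $\delta$ and $p$ by
$$\tilde\delta=\tfrac12\big(g_0(\rho_+)-g_0(\rho_-)\big),\qquad\tilde p=p+\tfrac12\sum_{k=1}^2\pi_k\big(g_k(\rho_+)-g_k(\rho_-)\big).\tag{10}$$

The function $g_0$ is increasing and 1-Lipschitz. On $[2\rho^*,\rho^*/2]$ it satisfies $g_0'\le1-q$, with one $q\in(0,1)$ for all pairs. For small $\varepsilon$, the interval between $\rho_-$ and $\rho_+$ meets $[2\rho^*,\rho^*/2]$ in length at least $\min(2|\delta|,|\rho^*|/4)$. Adding the effect of the E step, we find
$$|\delta^{\alpha+1}|\le|\delta^\alpha|-q\min\big(|\delta^\alpha|,|\rho^*|/8\big)+2K'\varepsilon.$$
Set $K=4K'/q$ and take $\varepsilon$ so small that $K\varepsilon\le|\rho^*|/8$. Then the bound $|\delta|\le K\varepsilon$ is preserved, while a larger $|\delta|$ drops by at least $2K'\varepsilon$. For $x^0\in\mathcal O$, the contrasts of $s^0$ are at most $2K'\varepsilon$ in modulus. This proves 2).

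For 3), note that $|\rho_\pm-\rho^*|\le4|\zeta|$. So for $\zeta$ in a fixed small ball, all voxels are pooled. We have $\ell_1=p+\pi_2\delta$ and $\ell_2=p-\pi_1\delta$, and
$$1\pm\tanh(p+b)=\frac{(1\pm\xi)e^{\pm b}}{\cosh b+\xi\sinh b}.$$
Hence the numbers $\rho_\pm$ and the entries of $x=P(s)$ are smooth functions of $(\xi,\zeta)$, up to the boundary of the cube $\xi\in[-1,1]^{2n}$. The totals $T$ stay positive there. By (9), the $f_\pm$ are then smooth functions of $(\xi,\zeta,\varepsilon,\chi)$ on a compact set that includes $\varepsilon=0$. Since $\partial/\partial p_a=(1-\xi_a^2)\,\partial/\partial\xi_a$, their derivatives of any fixed order are bounded uniformly in $p$.

By (4) and (10),
$$\tilde p-p=O(|\zeta|^2),\qquad\tilde\delta-g_0'(\rho^*)\delta=O(|\zeta|^2).$$
The $p$-derivatives of these two expressions are $O(|\zeta|^2)$, and their $\zeta$-derivatives are $O(|\zeta|)$. The E step adds $\varepsilon$ times a smooth function to $(\tilde p,\tilde\delta)$, and the new $t$ is $\varepsilon$ times a smooth function. This gives (8), with $L$ having the entries $g_0'(\rho^*)$ and $0$, once we identify the first-order increment of $p$ at $\zeta=0$.

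At $\zeta=0$ we have $x_{a\pm,k}=\varphi_{ak}(1\pm\xi_a)$. For a weak bin, (5) gives
$$(Cx)_j=\varepsilon\omega_j(1+e_j\cdot\xi),\qquad c_{+,j}-c_{-,j}=\varepsilon\omega_je_{ja}/\varphi.$$
Also $T=2\varphi$ and $c_+-c_-=-\sum_{j\in\mathcal J}(c_{+,j}-c_{-,j})$. By (9), the E step changes the contrast by
$$\frac12\log\frac{R_+}{R_-}=\frac\varepsilon{2\tau r}\sum_{j\in\mathcal J}\omega_je_{ja}\Big(\frac{1+\nu_j}{1+e_j\cdot\xi}-\mu\Big)+O(\varepsilon^2).$$
Multiplying by $\pi_k$ and summing over the two stops gives (7). $\square$

## VI. PRESCRIBING THE FLOW

Call a $C^1$ vector field $V$ on $\mathbb R^n$ *admissible* if $V(u)=-\tanh u$, entrywise, for $|u|\ge R$ and some $R\ge\sqrt n$. Every $C^1$ field agrees on a given ball with an admissible one. Fix an admissible $V$ and a tolerance $\eta$, which we may assume satisfies $0<\eta\le1/(4\sqrt n)$.

Suppose $m$ is not geometric, and choose two types as in Lemma 3. Give the first to the pairs $1,\dots,n$. Give the second, whose constants we mark with a bar, to the pairs $n+1,\dots,2n$. The first stop will tie pair $l$ to pair $n+l$, and the second stop will drive their common contrast.

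Put $\beta=1/(4n)$ and let $\Lambda$ be a large number. For each $l=1,\dots,n$ place two weak bins at stop 1, both with $\omega=\Lambda$ and $\nu=0$. Their vectors are $e$ and $-e$, where $e$ has the entry $\beta$ in position $l$, the entry $-\beta$ in position $n+l$, and zeros elsewhere. In (7) these bins contribute
$$-\Lambda D_1\gamma(\Delta_l)\ \text{ to }F_l,\qquad\Lambda\bar D_1\gamma(\Delta_l)\ \text{ to }F_{n+l},\tag{11}$$
where
$$\Delta_l=\xi_l-\xi_{n+l},\qquad\gamma(\Delta)=\frac{2\beta^2\Delta}{1-\beta^2\Delta^2}.$$

With $\lambda=\bar D_1/(D_1+\bar D_1)$, change the slow variables to
$$u_l=\lambda p_l+(1-\lambda)p_{n+l},\qquad v_l=p_l-p_{n+l}.$$
The terms (11) cancel in the $u$-component, and $F$ takes the form
$$\dot u=U(u,v),\qquad\dot v_l=-\Lambda(D_1+\bar D_1)\gamma(\Delta_l)+W_l(u,v).\tag{12}$$
Here $U$ and $W$ come from stop 2 alone. They are smooth functions of $\xi\in[-1,1]^{2n}$ and do not depend on $\Lambda$.

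***Lemma 4:*** The weak bins of stop 2 can be chosen so that $U(\cdot,0)-V$ and its derivative have norm at most $\eta/2$ on $\mathbb R^n$. The numbers $|\nu_j|$ can be taken as small as desired.

*Proof:* Let $\kappa=\lambda D_2$ and $\bar\kappa=(1-\lambda)\bar D_2$. Then $\kappa/\bar\kappa=(D_2/D_1)/(\bar D_2/\bar D_1)\ne1$. A bin with $e=(e',e'')\in\mathbb R^n\times\mathbb R^n$ contributes to $U(u,0)$ the term
$$\omega\Big(\frac{(1+\nu)\,b}{1+w\cdot\tanh u}-\kappa\mu_2e'-\bar\kappa\bar\mu_2e''\Big),\qquad b=\kappa e'+\bar\kappa e'',\quad w=e'+e''.\tag{13}$$
Since $\kappa\ne\bar\kappa$, the vectors $b$ and $w$ can be chosen independently near $0$. Moreover $\omega>0$ is arbitrary. Write $\sigma=\tanh u$. Using bins with $\nu=0$ we therefore obtain, up to an additive constant vector, every finite sum
$$\sum_j\frac{b_j}{1+w_j\cdot\sigma}$$
with arbitrary $b_j\in\mathbb R^n$ and sufficiently small $w_j$.

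These sums form a linear space. As in [12], its closure in $C^1([-1,1]^n;\mathbb R^n)$ contains all derivatives of $b/(1+w\cdot\sigma)$ with respect to $w$ at $w=0$, since they are limits of difference quotients. These derivatives are nonzero multiples of $b$ times the monomials in $\sigma$. The space is thus dense. By admissibility, $V$ is a $C^1$ function of $\sigma$ on the closed cube, so we can approximate it up to a constant vector.

One more bin removes this constant. For $e''=-e'$, the term (13) equals
$$\omega\big[(\kappa-\bar\kappa)(1+\nu)-\kappa\mu_2+\bar\kappa\bar\mu_2\big]e'.$$
The bracket vanishes for only one value of $\nu$. For any other value, $\omega$ and $e'$ can be chosen to give any vector. $\square$

Fix these bins. We next choose $\Lambda$ large, and then $\varepsilon$ small. Constants $K_0,K_1$ are independent of both $\Lambda$ and $\varepsilon$, and $K_0$ may be enlarged from line to line. Constants implied by $O(\cdot)$ may depend on $\Lambda$.

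***Lemma 5:*** For every $x^0$ there is an $\alpha_0$ such that, for all $\alpha\ge\alpha_0$, the point $s^\alpha$ lies in
$$\mathcal N=\{|u|\le R+1,\ |v|\le K_0/\Lambda,\ |\zeta|\le K\varepsilon\}$$
and its coordinate $u^\alpha$ satisfies
$$|u^{\alpha+1}-u^\alpha-\varepsilon V(u^\alpha)|\le\eta\varepsilon.\tag{14}$$
If $x^0\in\mathcal O$, we may take $\alpha_0=0$, and $|u^0|\le\eta$.

*Proof:* By Proposition 2 we may assume that (8) applies at every step. The contribution of stop 2 to $F$ is bounded independently of $\Lambda$, and $\gamma(\Delta)\ge2\beta^2\Delta$ for $\Delta\ge0$. So by (11) there is a $K_1$ with the following property. Whenever $\Delta_l\ge K_1/\Lambda$, the next step lowers $p_l$ and raises $p_{n+l}$, each by at least $\varepsilon$. This cannot continue forever, because $\Delta_l>0$ requires $p_l>p_{n+l}$. The case $\Delta_l\le-K_1/\Lambda$ is symmetric. For small $\varepsilon$, one step changes $\Delta_l$ by less than $K_1/\Lambda$. Hence the bounds
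$$|\Delta_l|\le2K_1/\Lambda,\qquad l=1,\dots,n,\tag{15}$$
are eventually reached and then preserved.

Since $u_l$ lies between $p_l$ and $p_{n+l}$, (15) places $\xi_l$ and $\xi_{n+l}$ within $2K_1/\Lambda$ of $\tanh u_l$. Therefore $|U(u,v)-U(u,0)|\le K_0/\Lambda$. Together with (8) and Lemma 4, this gives (14).

For $|u|\ge R$ we have $u\cdot V(u)\le-|u|/(2\sqrt n)$. In that region, (14) lowers $|u|$ by at least $\varepsilon/(8\sqrt n)$ per step. So the bound $|u|\le R+1$ is also reached and preserved. For large $\Lambda$, the numbers $\xi_l,\xi_{n+l}$ then lie in a compact subinterval of $(-1,1)$ independent of $\Lambda$, and (15) yields $|v|\le K_0/\Lambda$.

If $x^0\in\mathcal O$, all these bounds hold from the outset by Proposition 2. $\square$

To compare two orbits we use the cone
$$\mathcal K=\{(h,h_v,h_\zeta):\ |h_v|\le\Lambda^{-1/2}|h|,\ |h_\zeta|\le\varepsilon^{1/2}|h|\}$$
in the coordinates $(u,v,\zeta)$. In these coordinates $\mathcal N$ is convex.

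***Lemma 6:*** Let $\langle\cdot\rangle$ denote the average over a segment in $\mathcal N$, possibly a single point. Then $\langle DG\rangle$ maps $\mathcal K$ into itself. The first component $\hat h$ of the image of $(h,h_v,h_\zeta)\in\mathcal K$ satisfies
$$|\hat h-h-\varepsilon\langle DV\rangle h|\le\eta\varepsilon|h|.\tag{16}$$

*Proof:* On $\mathcal N$ we have $\|\partial_uU-DV\|\le\eta/2+K_0/\Lambda$ and $\|\partial_vU\|\le K_0$. By (8), the left side of (16) is at most
$$\varepsilon\big(\eta/2+K_0/\Lambda+K_0\Lambda^{-1/2}+O(\varepsilon^{1/2})\big)|h|.$$
This proves (16). In particular $|\hat h|\ge(1-K_0\varepsilon)|h|$.

The quantity $\Delta_l$ depends only on $u_l$ and $v_l$, and
$$\frac{\partial\Delta_l}{\partial u_l}=\xi_{n+l}^2-\xi_l^2,\qquad\frac{\partial\Delta_l}{\partial v_l}=(1-\lambda)(1-\xi_l^2)+\lambda(1-\xi_{n+l}^2).$$
On $\mathcal N$ the first expression has modulus at most $K_0/\Lambda$, and the second lies in $[1/K_0,1]$. Thus in (12) the $u$-derivative of $\dot v$ is bounded by $K_0$. Its $v$-derivative is $-\Lambda J+\partial_vW$, where $J$ is diagonal with entries in $[1/K_0,K_0]$. These properties survive averaging. From (8) we obtain
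$$|\hat h_v|\le\big[(1-\varepsilon\Lambda/K_0)\Lambda^{-1/2}+K_0\varepsilon+O(\varepsilon^{3/2})\big]|h|,$$
$$|\hat h_\zeta|\le\big[\|L\|\varepsilon^{1/2}+O(\varepsilon)\big]|h|.$$
Take $\Lambda^{1/2}\ge K_0(2K_0+1)$ and then $\varepsilon$ small. Since $\|L\|<1$, the two brackets are at most $\Lambda^{-1/2}(1-K_0\varepsilon)$ and $\varepsilon^{1/2}(1-K_0\varepsilon)$, respectively. So the image lies in $\mathcal K$. $\square$

We can now state the main result.

***Theorem 2:*** Let $m$ be a mean that is not geometric, let $V$ be an admissible field on $\mathbb R^n$, and let $\eta>0$. For every sufficiently small $\varepsilon>0$ there are a geometry with $N=4n$ and $S=2$, a nonempty open cone $\mathcal Y$ of data, an open set $\mathcal O$ containing the constant starting points, and a smooth map $u$ into $\mathbb R^n$, such that the following holds for each $y\in\mathcal Y$. Write $u^\alpha=u(s^\alpha)$.

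1) For every $x^0>0$, the iterates stay in a compact subset of the open orthant, and there is an $\alpha_0$ such that for $\alpha\ge\alpha_0$
$$|u^{\alpha+1}-u^\alpha-\varepsilon V(u^\alpha)|\le\eta\varepsilon,$$
$$\Big|u_l^\alpha-\frac12\log\frac{x^\alpha_{2l-1,k}}{x^\alpha_{2l,k}}\Big|\le\eta\qquad(l=1,\dots,n,\ k=1,2).$$
For $x^0\in\mathcal O$ we have $\alpha_0=0$ and $|u^0|\le\eta$.

2) For almost every $x^0$ and every $h\in\mathbb R^n$, there is a direction in which to vary $x^0$ such that the derivatives $h^\alpha$ of $u^\alpha$ satisfy $h^{\alpha_0}=h$ and
$$|h^{\alpha+1}-h^\alpha-\varepsilon DV(u^\alpha)h^\alpha|\le\eta\varepsilon|h^\alpha|\qquad(\alpha\ge\alpha_0).$$

3) If $\theta$ is nonconstant on every neighborhood of $1$, we may also arrange that $\mathcal Y$ contains data $y^0$ with
$$|y^0_{jk}-(C\mathbf 1)_{jk}|\le\eta\,(C\mathbf 1)_{jk}\quad\text{for all }j,k,$$
where $\mathbf 1\in\Omega$ is the constant activity.

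*Proof:* Use the geometry constructed above, numbering the voxels of pair $l$ as $2l-1$ and $2l$. Let $\mathcal Y$ consist of the positive multiples of the data (6). Multiplying $y$ by a constant multiplies every $s^\alpha$ and $x^{\alpha+1}$ by that constant and leaves $u^\alpha$ unchanged. So it suffices to treat (6).

The set $\mathcal N$ is compact, and on it the contrasts of pair $l$ differ from $u_l$ by at most $K_0/\Lambda+O(\varepsilon)$. Thus 1) follows from Lemma 5 and part 1) of Proposition 2.

The equations of $\Sigma$ involve only the variables $t$, so $(h,0,0)\in\mathcal K$ is tangent to $\Sigma$. By Lemma 2, for almost every $x^0$ it is the derivative of $s^{\alpha_0}$ in some direction. Repeated application of Lemma 6 gives 2).

For 3), take both types close to $(1,1)$, as Lemma 3 permits, and take the $\nu_j$ small. The ratio $y^0_{jk}/(C\mathbf 1)_{jk}$ is $r_{ak}+O(\varepsilon)$ for a main bin. For a weak bin it is $(1+\nu_j)/\sum_a(2n\varphi_{ak})^{-1}$. Both are as close to $1$ as we please. $\square$

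*Remark:* An open cone contains integer points, so the data may be actual counts.

*Remark:* For $m(a,b)=\vartheta a+(1-\vartheta)b$, the function $\theta(r)=\vartheta/(\vartheta+(1-\vartheta)r)$ is strictly decreasing, so 3) applies. Any two distinct types with $r_1+r_2=2$ will then serve. With this choice every voxel has the same sensitivity $\tau_{ik}=1/2$.

## VII. OSCILLATION AND CHAOS

Our first application shows that the set of successful starting points can have measure zero.

***Theorem 3:*** Let $m$ be a mean that is not geometric, and let $A>1$. There are a geometry with $N=8$ and $S=2$ and a nonempty open cone of data with the following property. For each $y$ in the cone, for almost every $x^0>0$ and for every constant $x^0$, each of the inequalities
$$x_{1k}^\alpha>A\,x_{2k}^\alpha,\qquad x_{2k}^\alpha>A\,x_{1k}^\alpha\qquad(k=1,2)$$
holds for infinitely many $\alpha$, and $x^\alpha$ does not converge.

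*Proof:* Take $n=2$ and $R_0=3+\log A$. Put $w=u-(0,1)$ and
$$V_0(u)=\big(1-|w|^2/R_0^2\big)w+(-w_2,w_1).$$
Let $V=\psi V_0-(1-\psi)\tanh u$, where $0\le\psi\le1$ is a smooth function of compact support. We take $\psi=1$ on a disk which contains $\{|w|\le R_0+1\}$ and outside which $w\cdot\tanh u\ge|w|/4$.

The field $V$ is admissible. Its radial component $w\cdot V/|w|$ has a positive lower bound on $1/2\le|w|\le R_0-1/2$, and a negative upper bound on $|w|\ge R_0+1/2$. Apply Theorem 2 with $\eta\le1/4$ smaller than half the moduli of these bounds, and with $\varepsilon$ small. By (14) there are two possibilities.

(a) We have $|w^\alpha|\le1/2$ for all $\alpha\ge\alpha_0$.

(b) The sequence enters the annulus $R_0-1\le|w|\le R_0+1$ and remains there.

Constant starting points have $\alpha_0=0$ and $|w^0|\ge3/4$, so they fall under (b). In the annulus, the polar angle of $w$ increases by between $\varepsilon/2$ and $2\varepsilon$ per step. Hence $u_1^\alpha\ge R_0-2$ infinitely often, and $u_1^\alpha\le-(R_0-2)$ infinitely often. Part 1) of Theorem 2 now gives the stated inequalities. As the iterates stay away from zero, they cannot converge.

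It remains to show that (a) occurs only on a null set. As before we may assume (6). Let $Z$ be the closed set of points of $\Sigma$ whose whole forward orbit lies in $\mathcal N\cap\{|w|\le1/2\}$. For $u,\tilde u$ in the disk $|w|\le1/2$ we have
$$\big(V(\tilde u)-V(u)\big)\cdot(\tilde u-u)\ge\tfrac12|\tilde u-u|^2.$$

Suppose two points of $Z$ have the same coordinates $(v,\zeta)$. Their difference lies in $\mathcal K$. By Lemma 6, so do the differences of all their iterates, and
$$|\tilde u^{\alpha+1}-u^{\alpha+1}|\ge(1+\varepsilon/4)\,|\tilde u^\alpha-u^\alpha|.$$
Both orbits are bounded, so the two points coincide. The equations of $\Sigma$ do not involve $u$, and Fubini's theorem shows that $Z$ is null in $\Sigma$. In case (a) some $s^\alpha$ lies in $Z$. By Lemma 2 this happens only for a null set of $x^0$. $\square$

Theorems 1 and 3 together give the classification.

***Corollary 1:*** For a mean $m$ as in Section II, the split algorithm converges for all geometries, positive data, and positive starting points if and only if $m$ is geometric.

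One more dimension gives exponential sensitivity to the starting point.

***Theorem 4:*** Let $m$ be a mean that is not geometric. There are a geometry with $N=12$ and $S=2$, a nonempty open cone of data, and an open set $\mathcal O$ containing the constant starting points with the following property. For each $y$ in the cone and almost every $x^0\in\mathcal O$, the iterates stay in a compact subset of the open orthant and
$$\liminf_{\alpha\to\infty}\frac1\alpha\log\Big\|\frac{\partial x^\alpha}{\partial x^0}\Big\|>0.$$

*Proof:* Take the field $V$ on $\mathbb R^3$, the time $t_*$, the map $\Phi$, the set $\mathcal Q$, and the cones $\mathcal C(u)$ from the Appendix. Translate so that $0\in\operatorname{int}\mathcal Q$. Make $V$ admissible by a smooth change outside a ball containing all trajectories from $\mathcal Q$ up to time $t_*$.

By compactness there is an $\eta'>0$ with the following property. Suppose $u\in\mathcal Q$, $0\ne h\in\mathcal C(u)$, and
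$$|\hat u-\Phi(u)|\le\eta',\qquad|\hat h-D\Phi(u)h|\le\eta'|h|.\tag{17}$$
Then $\hat u\in\mathcal Q$, $\hat h\in\mathcal C(\hat u)$, and $|\hat h|\ge2|h|$.

Apply Theorem 2 and put $\alpha_*=\lfloor t_*/\varepsilon\rfloor$. Parts 1) and 2) say that $(u^\alpha,h^\alpha)$ follows a perturbed Euler scheme for $\dot u=V(u)$, $\dot h=DV(u)h$. The field $V$ and its first two derivatives are bounded. So the discrete Gronwall inequality gives
$$|u^{\alpha+\alpha_*}-\Phi(u^\alpha)|\le K_V(\eta+\varepsilon),\qquad|h^{\alpha+\alpha_*}-D\Phi(u^\alpha)h^\alpha|\le K_V(\eta+\varepsilon)|h^\alpha|,$$
where $K_V$ depends only on $V$ and $t_*$. For small $\eta$ and $\varepsilon$ this implies (17), and also $u^0\in\mathcal Q$ for $x^0\in\mathcal O$.

Choose $0\ne h^0\in\mathcal C(u^0)$. Then $|h^\alpha|$ at least doubles over each successive block of $\alpha_*$ steps, and it varies by a bounded factor within a block. Finally $u^\alpha=u(E(x^\alpha))$, and $u\circ E$ has bounded derivative on the compact set containing the iterates. So $\partial x^\alpha/\partial x^0$ grows exponentially as well. $\square$

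*Remark:* Both theorems come from Theorem 2 with $\eta$ as small as we wish. For the arithmetic mean they therefore hold with data arbitrarily close, bin by bin, to $C\mathbf 1$. Thus Proposition 1 cannot be extended to any relative noise level independent of the geometry.

*Remark:* One could repeat the arithmetic split M step $q$ times between E steps. For $S=2$ the result is $(1-2^{-q})\Pi_1s+2^{-q}s$, where $\Pi_1s$ is the exact M step. This is again a mean that is not geometric, so no fixed number of repetitions guarantees convergence.

The final projection onto $\Omega$ suggested in [3] does not remove the oscillation either. For large $\alpha$ it pools both voxels of a pair with the same weights, which preserves the inequalities of Theorem 3.

*Remark:* Nonconvergence occurs for every $S\ge2$. Put $S-2$ further stops in front, at which each voxel has a bin of its own. Choose their counts so that these $s_{ik}$ all equal one constant, larger than any value possible at the last two stops. The new stops are never pooled, and the last two evolve as before. For odd $S$ the operators $\Pi_1$ and $\Pi_2$ exchange roles, so one starts from the example for the mean $m(b,a)$.

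*Remark:* When all $\tau_{ik}=1/2$, our coefficients are exact strip integrals for views at $0^\circ$ and $90^\circ$, provided voxels may be unions of rectangles. Take strips of unit width, and give voxel $i$ the area $4c_{ij1}c_{ij'2}/N$ in the square where strips $j$ and $j'$ cross. These pieces fit disjointly, and the fraction of voxel $i$ lying in strip $j$ of stop $k$ is $2c_{ijk}$.

## VIII. CONCLUSION

Within the class of means considered here, convergence of the Poisson EM algorithm survives the splitting of the M step precisely for the geometric means. With those, the algorithm minimizes a penalized likelihood and keeps its explicit formulas. With any other mean, different voxels can weigh the data of two stops differently, and this suffices to imitate arbitrary flows. For the arithmetic scheme of [3], neither a small noise level, nor a generic start, nor a fixed number of inner repetitions guarantees convergence.

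Our examples use specially designed coefficients, and their motion is slow, on a scale of $1/\varepsilon$ iterations. We have not shown that eight voxels is the minimum, and we do not know whether the arithmetic scheme can oscillate for cubic voxels on a regular grid with unblurred parallel beams.

## APPENDIX

We recall the fact about flows used in Theorem 4. There is a smooth vector field $V$ on $\mathbb R^3$ with a compact hyperbolic attractor whose unstable bundle has dimension one. It is obtained by suspending Plykin's planar attractor [14] in a solid torus (cf. [13]).

Hyperbolicity can be expressed by cones (cf. [10, Chs. 6 and 17]). Take cones around a continuous extension of the unstable bundle, then a large time $t_*$, and then a sufficiently small compact trapping neighborhood $\mathcal Q$ of the attractor. This gives a continuous field of closed cones $\mathcal C(u)$, $u\in\mathcal Q$, with nonempty interiors, such that the time-$t_*$ map $\Phi$ satisfies
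$$\Phi(\mathcal Q)\subset\operatorname{int}\mathcal Q,\qquad D\Phi(u)h\in\operatorname{int}\mathcal C(\Phi(u)),\qquad|D\Phi(u)h|\ge3|h|$$
for all $u\in\mathcal Q$ and $0\ne h\in\mathcal C(u)$. No other property of the attractor is used.

## REFERENCES

[1] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. 34th Conf. Learning Theory*, 2021.

[2] H. H. Bauschke and J. M. Borwein, "On the convergence of von Neumann's alternating projection algorithm for two sets," *Set-Valued Anal.*, vol. 1, pp. 185–212, 1993.

[3] H. H. Bauschke, D. Noll, A. Celler, and J. M. Borwein, "An EM algorithm for dynamic SPECT," *IEEE Trans. Med. Imag.*, vol. 18, pp. 252–261, 1999.

[4] R. A. Boyles, "On the convergence of the EM algorithm," *J. R. Statist. Soc. Ser. B*, vol. 45, pp. 47–50, 1983.

[5] C. Clason, B. Kaltenbacher, and E. Resmerita, "Regularization of ill-posed problems with non-negative solutions," arXiv:1805.01722, 2018.

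[6] F. R. Crucinio, A. Doucet, and A. M. Johansen, "A particle method for solving Fredholm equations of the first kind," *J. Amer. Statist. Assoc.*, vol. 118, pp. 937–947, 2023.

[7] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, suppl. 1, pp. 205–237, 1984.

[8] P. P. B. Eggermont and V. N. LaRiccia, "Maximum smoothed likelihood density estimation for inverse problems," *Ann. Statist.*, vol. 23, pp. 199–220, 1995.

[9] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, pp. 53–98, 1979.

[10] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[11] G. A. Latham and R. S. Anderssen, "A hyperplane approach to the EMS algorithm," *Appl. Math. Lett.*, vol. 5, pp. 71–74, 1992.

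[12] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, pp. 861–867, 1993.

[13] S. Newhouse, D. Ruelle, and F. Takens, "Occurrence of strange Axiom A attractors near quasi periodic flows on $T^m$, $m\ge3$," *Commun. Math. Phys.*, vol. 64, pp. 35–40, 1978.

[14] R. V. Plykin, "Sources and sinks of A-diffeomorphisms of surfaces," *Math. USSR Sb.*, vol. 23, pp. 233–253, 1974.

[15] B. W. Silverman, M. C. Jones, J. D. Wilson, and D. W. Nychka, "A smoothed EM approach to indirect estimation problems, with particular reference to stereology and emission tomography," *J. R. Statist. Soc. Ser. B*, vol. 52, pp. 271–324, 1990.

[16] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, pp. 5–7, 1976.

[17] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.
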